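\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Inf}{\mathsf{inf}}
\newcommand{\Vac}{\mathsf{vac}}
\newcommand{\Rec}{\mathsf{rec}}
\newcommand{\Tr}{\mathsf{tr}}
\newcommand{\Cl}{\mathsf{cl}}
\newcommand{\mun}{\mu^{(n)}}

\title{Large deviations for SIR dynamics with Vaccination\\ in a Configuration Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Markovian SIR epidemic with degree and time dependent vaccination on a sparse configuration model. Ferreyra, Jonckheere and Pinasco obtained the fluid limit of its degree measures under a fifth moment bound. We prove a sample path large deviation principle for these measures, with an explicit action, on finite time intervals and under the joint law of the graph and the epidemic. We assume that the initial measures converge together with their first moments, and that a positive fraction of the edges join two susceptible nodes.

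If a positive fraction of the edges is initially infectious, the vaccination rate of each degree only has to be integrable in time. The principle also holds from a single infected node, provided that some degree larger than two has positive density and that, near time zero, the vaccination rates are comparable to time independent rates with bounded mean. The rate function is the same for the multigraph and the simple graph, and it vanishes exactly on the solutions of the fluid equations.

\medskip\noindent\textbf{Keywords:} SIR-V $\cdot$ configuration model $\cdot$ large deviations $\cdot$ fluid limit
\end{abstract}

\section{Introduction}

In a sparse contact network each individual keeps the same few neighbors throughout an outbreak, and the mean field equations no longer apply. On the Configuration Model they are replaced by the system of Volz \cite{Volz}, see also \cite{Miller}. Decreusefond, Dhersin, Moyal and Tran \cite{DDMT} justified this system through a measure valued process, assuming a bounded fifth moment of the degrees. Janson, Luczak and Windridge \cite{JLW} proved a law of large numbers for uniformly integrable degrees on the multigraph, and under a second moment bound on the simple graph. Time varying infection and recovery rates are treated in \cite{CR}.

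Ferreyra, Jonckheere and Pinasco \cite{FJP} added a vaccination campaign that runs during the outbreak. Their main result \cite[Theorem 1]{FJP} is the convergence of four degree measures to the unique solution of an infinite system of equations. Its proof assumes a bounded fifth moment, a positive density of infectious edges, and vaccination rates $\xi(k)\pi_t$ with $\pi_t$ bounded and a growth condition on $\xi$.

\bigskip
A fluid limit does not say how unlikely it is that a campaign fails, nor how the failure would happen. Gaussian corrections have been obtained for the SI process \cite{KWRK} and, with bounded degrees, for the final size \cite{Ball}. For deviations of the order of the population size, there are large deviation principles for homogeneous epidemics \cite{KP} and for finite dimensional jump processes with vanishing rates \cite{PR,AAPR}. On sparse random graphs they are known for empirical neighborhood distributions \cite{BC,RY} and for the greedy exploration \cite{BGJ}. The closest result is that of Bhamidi, Budhiraja, Dupuis and Wu \cite{BBDW}, who treat the exploration of the components of the Configuration Model under a moment bound of order $1+\varepsilon$. Extreme outbreaks on networks have also been studied in the physics literature, see \cite{TA}. We know of no earlier large deviation principle for the SIR epidemic on the Configuration Model, even without vaccination.

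The finite dimensional theory does not apply to the process of \cite{FJP}. It has infinitely many types of nodes, a single jump changes the types of an unbounded number of them, and the degrees need not have exponential moments. Moreover, the rates vanish when a type is exhausted.

\subsection{Organization of the paper and main contributions}

Section 2 describes the model and splits each jump into elementary moves. As in \cite{PR}, we express the cost of a trajectory through the fluxes of these moves.

In Section 3 we state Theorem \ref{main}, a large deviation principle for the measure valued process of \cite{FJP} under the hypotheses listed in Section 2. No moment of the degrees beyond the first is needed. We then identify the zeros of the rate function. This gives the fluid limit of \cite{FJP} with exponentially small error probabilities, in a stronger norm, without the fifth moment and for arbitrary integrable vaccination rates. The only case of their theorem that we leave out is the degenerate one, where the edges between susceptible nodes have density zero.

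In Section 4 we compare constant and degree proportional vaccination when there are few initial cases. Section 5 concludes, and Theorem \ref{main} is proved in Section 6. The main step is Lemma \ref{approx}, which approximates a trajectory of finite cost by trajectories that never draw on an almost empty type.

\section{Model Setting and notation}

\paragraph{Epidemic dynamics and vaccination}
Fix $r,\gamma>0$ and a horizon $T<\infty$. Each of $n$ nodes is Susceptible, Infected, Recovered or Vaccinated. Every edge between an infected and a susceptible node transmits at rate $r$, and infected nodes recover at rate $\gamma$. A susceptible node of degree $k$ is vaccinated at rate $\pi_t(k)\ge0$, where $\int_0^T\pi_t(k)\,dt<\infty$ for each $k$. We put $\theta_t(k)=\exp(-\int_0^t\pi_s(k)\,ds)$.

A susceptible node of degree $k$ has \emph{class} $(S,k)$. A node in state $X\in\{I,R,V\}$ with $j$ edges to susceptible nodes has class $(X,j)$, and its $j$ corresponding half-edges are called \emph{open}. For any class $y=(X,j)$ we write $|y|=j$, and $\one_y$ is the unit mass at $y$. Let $\mun_t$ be the empirical distribution of the classes. Its four components are the normalized measures $\mu^S,\mu^{IS},\mu^{RS},\mu^{VS}$ of \cite{FJP}. For a distribution $\mu$ we set
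\begin{gather*}
N^S=\sum_k k\mu(S,k),\qquad N^{XS}=\sum_j j\mu(X,j)\quad(X=I,R,V),\\
N^O=N^{IS}+N^{RS}+N^{VS},\qquad N^{SS}=N^S-N^O,\qquad p^X=N^{XS}/N^S\quad(X=S,I,R,V),
\end{gather*}
with $0/0=0$. The masses of the compartments at time $t$ are $S_t,I_t,R_t,V_t$. The state space $\M$ consists of the probability measures on classes with $N^{SS}\ge0$ and finite norm
\[\|\mu\|=\sum_y(1+|y|)\,|\mu(y)|.\]

\paragraph{Configuration Model Graph}
As in \cite{DDMT,FJP}, the initial classes are prescribed. A node of class $y$ receives $|y|$ half-edges, and $nN^{SS}(\mun_0)$ is a nonnegative even integer. A perfect matching of the half-edges is \emph{admissible} if it pairs no two open half-edges. The \emph{multigraph} is given by a uniform admissible matching. It is the Configuration Model conditioned on the initial classes, after erasing the edges with no susceptible end, which play no role. The \emph{simple graph} is the multigraph conditioned to have no loops or multiple edges. Probabilities refer to the graph and the epidemic together.

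\paragraph{Hypotheses}
We always assume
\begin{itemize}
\item[(H)] $\mun_0\to\mu_0$ in $\M$, and $N^{SS}(\mu_0)>0$.
\end{itemize}
Convergence in $\M$ is weak convergence together with convergence of the first moment. For the lower bound we also need one of the following.
\begin{itemize}
\item[(A)] $N^{IS}(\mu_0)>0$.
\item[(B)] $N^{IS}(\mu_0)=0$, but $N^{IS}(\mun_0)>0$ for all $n$. Moreover $\mu_0(S,k_0)>0$ for some $k_0\ge3$, and there are $t_0,c_0>0$ and $\xi:\mathbb N_0\to[0,\infty)$ with
\[c_0\xi(k)\le\pi_t(k)\le\xi(k)\quad\text{for all $k$ and $t\le t_0$},\qquad \sup_n\sum_k\xi(k)\mun_0(S,k)<\infty.\]
\end{itemize}
Case (B) allows a single initial infective. Its condition on the rates holds without vaccination, and for the threshold strategies $\pi_t(k)=(ak+b)\one_{[0,\tau]}(t)$ studied in \cite{FJP}.

\paragraph{Moves and flows}
We split each jump into \emph{moves}. A move $m$ takes one node from a class $m^-$ to a class $m^+$. The table lists the moves, together with nominal rates $\kappa_m$ that are used below. Here $B_{d,i}(p)=\binom di p^i(1-p)^{d-i}$ and $X\in\{I,R,V\}$.
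\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ll|l|l}
\text{move }m&&m^-\to m^+&\kappa_m\\\hline
\text{infection}&\Inf(k,i)&(S,k)\to(I,i),\ 0\le i<k&\iota\,k\mu(S,k)B_{k-1,i}(p^S)/N^S\\
\text{vaccination}&\Vac(k,i)&(S,k)\to(V,i),\ 0\le i\le k&\pi_t(k)\mu(S,k)B_{k,i}(p^S)\\
\text{recovery}&\Rec(j)&(I,j)\to(R,j)&\gamma\mu(I,j)\\
\text{transmission}&\Tr(j)&(I,j)\to(I,j-1),\ j\ge1&rj\mu(I,j)\\
\text{closing}&\Cl(X,j)&(X,j)\to(X,j-1),\ j\ge1&\lambda\,j\mu(X,j)/N^O
\end{array}
\]
Infections and vaccinations are called \emph{exits}. When a node is infected, its infector makes a transmission move. Every other open half-edge attached to an exiting node produces a closing. Thus, in the absence of loops, an exit $m$ causes $\beta_m$ closings, where $\beta_{\Inf(k,i)}=k-1-i$ and $\beta_{\Vac(k,i)}=k-i$.

A \emph{flow} from $\nu\in\M$ is a family $J=(J_m)$ of continuous nondecreasing functions on $[0,T]$, with $J_m(0)=0$ and $\sum_mJ_m(T)<\infty$, such that
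\begin{equation}\label{path}
\mu^J_t=\nu+\sum_mJ_m(t)(\one_{m^+}-\one_{m^-})
\end{equation}
belongs to $\M$ for all $t$, and
\begin{equation}\label{balance}
\mathsf T:=\sum_{\text{transmissions}}J_m=\sum_{\text{infections}}J_m,\qquad
\mathsf C:=\sum_{\text{closings}}J_m=\sum_{\text{exits}}\beta_mJ_m .
\end{equation}
If all the $J_m$ are absolutely continuous, we write $u_m=\dot J_m$, $\iota=\dot{\mathsf T}$ and $\lambda=\dot{\mathsf C}$, and we evaluate $\kappa_m$ at $\mu=\mu^J_t$.

\section{Results}

\subsection{Large deviations in the large graph limit}

For $u,\kappa\ge0$ let
\begin{equation}\label{h}
h(u\,|\,\kappa)=u\log\frac u\kappa-u+\kappa=\sup_{g\in\mathbb R}\{gu-(e^g-1)\kappa\}\in[0,\infty].
\end{equation}
The \emph{action} of a flow and the \emph{rate} of a path are
\[
\A(J)=\sum_m\int_0^Th\big(u_m(t)\,|\,\kappa_m(t)\big)\,dt,\qquad
\I(\mu)=\inf\{\A(J): J\text{ is a flow from }\mu_0,\ \mu^J=\mu\}.
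\]
We set $\A(J)=\infty$ if some $J_m$ is not absolutely continuous, and $\inf\emptyset=\infty$.

\begin{theorem}\label{main}
Assume (H). The following holds in the Skorokhod space $\mathcal D([0,T],\M)$, both for the multigraph and for the simple graph.
\begin{enumerate}
\item[(i)] The level sets of $\I$ are compact, and for every closed set $F$,
\[\limsup_{n\to\infty}\frac1n\log\PP(\mun\in F)\le-\inf_F\I .\]
\item[(ii)] If (A) or (B) holds, then for every open set $U$,
\[\liminf_{n\to\infty}\frac1n\log\PP(\mun\in U)\ge-\inf_U\I .\]
\end{enumerate}
\end{theorem}

The proof is given in Section 6. It also shows that the infimum defining $\I(\mu)$ is attained when it is finite.

\subsection{Closed system}

Given a path $\mu$, put $\nabla\mu(X,j)=(j+1)\mu(X,j+1)-j\mu(X,j)$ and
\[
\alpha_t=e^{-r\int_0^tp^I_sds},\qquad
\rho_t=\frac1{N^S_t}\sum_k\big[rp^I_tk(k-1)+k\pi_t(k)\big]\mu_t(S,k).
\]
The fluid equations of \cite[Theorem 1]{FJP}, written for general rates, are
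\begin{equation}\label{fluid}
\left\{\begin{aligned}
\mu_t(S,k)&=\mu_0(S,k)\alpha_t^k\theta_t(k),\\
\dot\mu(I,j)&=rp^I\textstyle\sum_kk\mu(S,k)B_{k-1,j}(p^S)-\gamma\mu(I,j)+(r+\rho)\nabla\mu(I,j),\\
\dot\mu(R,j)&=\gamma\mu(I,j)+\rho\nabla\mu(R,j),\\
\dot\mu(V,j)&=\textstyle\sum_k\pi_t(k)\mu(S,k)B_{k,j}(p^S)+\rho\nabla\mu(V,j).
\end{aligned}\right.
\end{equation}
A solution is a continuous $\M$-valued path from $\mu_0$ that satisfies them in integral form. Let $(D,W)$ be random variables with $\PP(D=k)=k\mu_0(S,k)/N^S_0$ and $\PP(W>t\mid D=k)=\theta_t(k)$ for $t\le T$. The scalar equation below is an analogue with vaccination of the one in \cite{Miller}.

\begin{proposition}\label{zeros}
Let $\mu_0\in\M$ with $N^{SS}_0>0$. The zeros of $\I$ are exactly the solutions of \eqref{fluid}, and there is at least one. For every solution, $x=1-\alpha$ satisfies
\begin{equation}\label{scalar}
\dot x_t=-(r+\gamma)x_t+rp^I_0+rp^S_0\,\EE\big[1-(1-x_{t\wedge W})^{D-1}\big],\qquad x_0=0 .
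\end{equation}
Under (A) the solution of \eqref{fluid} is unique.
\end{proposition}

\begin{proof}
A flow has zero action if and only if $u_m=\kappa_m$ a.e.\ for all $m$. In that case \eqref{balance} gives $\iota=rN^{IS}$ and $\lambda=\rho N^O$, and \eqref{path} becomes \eqref{fluid}. Conversely, the first line of \eqref{fluid} shows that $N^S$ is bounded away from zero and that $\dot N^S=-(rp^I+\rho)N^S$. Hence $\rho$ is integrable, and the same formulas define a flow of zero action. Since $\mu_0$ is a limit of possible initial conditions, Theorem \ref{main}(i) applied to the whole space gives a zero of $\I$.

Summing \eqref{fluid} against the degrees gives
\[
\dot N^{SS}=-2\rho N^{SS},\quad \dot N^{RS}=\gamma N^{IS}-\rho N^{RS},\quad
\dot N^{VS}=p^S\sum_kk\pi_t(k)\mu(S,k)-\rho N^{VS}.
\]
Using $N^S_t=N^S_0\alpha_te^{-\int_0^t\rho}$ and $\dot x=r\alpha p^I$, these equations integrate to
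\[
\alpha_tp^S_t=p^S_0\EE[\alpha_t^{D-1};W>t],\quad
\alpha_tp^R_t=p^R_0+\tfrac\gamma rx_t,\quad
\alpha_tp^V_t=p^V_0+p^S_0\EE[\alpha_W^{D-1};W\le t].
\]
Now $p^I=1-p^S-p^R-p^V$ yields \eqref{scalar}.

Equation \eqref{scalar} need not be Lipschitz, so for uniqueness we use Krasnosel'skii's argument for concave operators. Write it as $x=\Psi(x)$, where
\[
\Psi(x)_t=\int_0^tre^{-(r+\gamma)(t-s)}\Big(p^I_0+p^S_0\EE\big[1-(1-x_{s\wedge W})^{D-1}\big]\Big)ds .
\]
On $[0,1]$-valued functions, $\Psi$ is increasing and concave, and $\Psi(0)\ge p^I_0\Psi(x)$. Let $x,x'$ be fixed points, and let $a$ be the largest number in $[0,1]$ with $x\ge ax'$. Then
\[x\ge\Psi(ax')\ge ax'+(1-a)\Psi(0)\ge\big(a+(1-a)p^I_0\big)x'.\]
Under (A) this forces $a=1$, and by symmetry $x=x'$.

Two solutions of \eqref{fluid} therefore share $\mu(S,\cdot)$, $p^S$, $p^I$ and $\rho$. Their difference $d_t$ solves a linear forward Kolmogorov equation, with jump rate at most $\gamma+(r+\rho_t)|y|$ out of $y$. Since $\|d_t\|$ is bounded and $\rho$ is integrable, the differential inequalities for the $|d_t(y)|$ can be summed. They show that $\sum_y|d_t(y)|$ is nonincreasing, so $d=0$.
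\end{proof}

\begin{corollary}
Assume (H) and (A), and let $\bar\mu$ solve \eqref{fluid}. For each $\zeta>0$ there is $c>0$ such that, for both graphs and all large $n$,
\[\PP\Big(\sup_{t\le T}\|\mun_t-\bar\mu_t\|\ge\zeta\Big)\le e^{-cn}.\]
\end{corollary}

\begin{proof}
As $\bar\mu$ is continuous, it is not in the closure of this set of paths. It is the only zero of $\I$, whose level sets are compact, so $\I$ has a positive infimum on the closure.
\end{proof}

\section{Phenomenological Conclusions and Epidemic Analysis}

The peak $\sup_{t\le T}I_t$, the cost $c_I\int_0^TI_t\,dt+c_V(V_T-V_0)$ of a campaign, and the fraction of new infections $Z=I_T+R_T-I_0-R_0$ are continuous functions of the path. Under (H) and either (A) or (B), each of them satisfies a large deviation principle, whose rate is obtained by minimizing $\I$.

The numerical study in \cite{FJP} favors vaccination proportional to the degree over constant vaccination. With few initial cases and infinite variance, the two can differ on the exponential scale. Let $Z_n=Z(\mun)$.

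\begin{proposition}\label{few}
Assume (H) and (B), and consider either graph.
\begin{enumerate}
\item[(i)] If $\sum_kk^2\mu_0(S,k)\int_0^T\theta_t(k)\,dt<\infty$, then $\limsup_n\frac1n\log\PP(Z_n\ge z)<0$ for all $z>0$. This condition always holds when $\xi(k)\ge ck$ for some $c>0$.
\item[(ii)] Suppose that $\sup_k\int_0^T\pi_t(k)\,dt<\infty$ and that $\mu_0(S,k)\ge ck^{-2-a}$ for large $k$, where $c>0$ and $0<a<1$. Then $\frac1n\log\PP(Z_n>z)\to0$ for some $z>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $p^I_0=0$, so \eqref{scalar} gives
\[0\le\dot x_t\le r\EE[Dx_{t\wedge W}]=r\int_0^t\EE[D;W>s]\,\dot x_s\,ds .\]
The kernel is integrable by assumption, and Gronwall's lemma gives $\dot x=0$. So $Z=0$ at every zero of $\I$, and Theorem \ref{main}(i) applies. If $\xi(k)\ge ck$, then $\int_0^T\theta_t(k)\,dt=O(1/k)$.

(ii) Solve \eqref{fluid} from $(1-\delta)\mu_0+\delta\one_{(I,1)}$, with $\delta>0$ small. Then $x$ is nondecreasing, and positive for $t>0$. The expectation in \eqref{scalar} is at least
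\[\inf_k\theta_T(k)\,(1-e^{-1})\,\PP(D-1\ge1/x_t)\ge c'x_t^a .\]
Hence $\dot x\ge c''x^a$ while $x$ is below a fixed level, and $x_T$ is bounded below uniformly in $\delta$. So is $Z=\int_0^Trp^IN^S\,dt\ge N^S_Tx_T$. Letting $\delta\to0$, Lemma \ref{dual} below gives a flow from $\mu_0$ with zero action and $Z>0$. We conclude by Theorem \ref{main}(ii).
\end{proof}

Part (ii) reflects the fact that, with infinite variance, the limiting trajectory can leave the disease free state in finite time. Without vaccination this was observed in \cite{JLW}.

\section{Conclusion}

Under (H) and either (A) or (B), we identified the exponential cost of every trajectory of the SIR-V degree measures. The fluid limit of \cite{FJP} is the case of zero cost. The results concern finite horizons and average over the graph. We do not treat the final size at infinite time, nor deviations for a fixed realization of the graph.

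\section{Proofs}

The constants $c,C>0$ may change from line to line. Until the last step we work with the multigraph.

\subsection{Revealing the graph}\label{reveal}

The \emph{history} at time $t$ records the past states of the nodes, the half-edges that transmitted, and the edges with no susceptible end, which we call \emph{revealed}. The graphs compatible with a history are obtained by completing the revealed edges with an admissible matching. The history has the same probability density under all of them, because it determines all the rates. Hence, given the history, the unrevealed half-edges form a uniform admissible matching. This is the construction used in \cite{DDMT,FJP}.

Suppose there are $n_S$ susceptible and $n_O$ open half-edges, and let $n_{SS}=n_S-n_O$. The number of admissible matchings is $n_S!/(n_{SS}(n_{SS}-2)\cdots2)$. Consider a susceptible node with $d$ unrevealed half-edges. The probability that $i$ of them lead to other susceptible nodes and $d-i$ to open half-edges is therefore
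\begin{equation}\label{hyper}
\binom di\frac{(n_O)_{d-i}\;n_{SS}(n_{SS}-2)\cdots(n_{SS}-2i+2)}{(n_S)_d},
\end{equation}
where $(a)_d$ is the falling factorial. For fixed $d$ this is $B_{d,i}(n_{SS}/n_S)+O(1/n_S)$. In particular, a loop at this node has probability $O(1/n_S)$.

A jump starts with a \emph{clock move}, that is, a recovery, a transmission or a vaccination. It continues with \emph{draws}. After a transmission, the first draw gives the infection move: a uniform susceptible half-edge is hit, and \eqref{hyper} applies with $d=k-1$. After an exit there is one draw for each closing. By symmetry, it picks uniformly one of the previously open half-edges not yet used.

By (H), the largest number of half-edges of a node is $o(n)$. Evaluate the nominal rates at $\mun_{t-}$. A clock move $m$ has rate $n\kappa_m$, up to an error $O_k(\pi_t(k))$ when $m=\Vac(k,i)$. A draw gives a fixed infection $m$ with probability $\kappa_m/\iota+o(1)$, and a fixed closing $m$ with probability $\kappa_m/\lambda+o(1)$. These two errors are uniform while $N^S$, respectively $N^O$, is bounded below.

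The next lemma transfers the results to simple graphs. This use of a subexponential probability of being simple is due to Bollob\'as and Riordan \cite{BR}, see also \cite[Remark 2.5]{JLW}.

\begin{lemma}\label{simple}
Under (H), the multigraph is simple with probability $e^{-o(n)}$.
\end{lemma}

\begin{proof}
Choose $k_1\ge1$ with $\mu_0(S,k_1)>0$, and a large $K\ge k_1$. Pair one at a time the half-edges of the nodes with $|y|>K$. A half-edge is paired with a given susceptible half-edge with probability $1/n_S$ if it is open, and $n_{SS}/(n_S(n_S-1))$ otherwise. So at each step, with probability at least $c$ independent of $K$, the partner belongs to an untouched susceptible node of degree $k_1$. The number of steps is at most $\delta_Kn$, with $\delta_K\to0$. It thus suffices to show that, after such steps, the remaining matching is simple with probability at least $n^{-C_K}$.

The remaining matching has degrees at most $K$ and $n_{SS}\ge cn$. Call a loop or a pair of parallel edges a defect. The expected number of defects is bounded, so half of the matchings have at most $C_K$ of them. Take an edge $\{a,b\}$ in a defect. Take also a non-loop edge $\{a',b'\}$ between susceptible nodes that are neither equal nor adjacent to the ends of the first. Replacing them by $\{a,a'\}$ and $\{b,b'\}$ keeps the matching admissible and lowers the number of defects. A matching has $O(n^2)$ preimages under this switch, and the claim follows.
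\end{proof}

\subsection{Properties of the action}

Let $w_m=1+|m^-|$ for exits and $w_m=1$ for the other moves. Let $\varepsilon_K(\nu)=\sum_{|y|>K}(1+|y|)\nu(y)$, and write $\varepsilon_K=\varepsilon_K(\mu_0)$. For any summable nondecreasing family $(J_m)$ for which \eqref{path} is nonnegative, and any $K\ge-1$,
\begin{equation}\label{tail}
\varepsilon_K(\mu^J_t)\le\varepsilon_K(\nu),\qquad \sum_{|m^-|>K}w_mJ_m(T)\le2\varepsilon_K(\nu).
\end{equation}
The first bound holds because no move increases $|y|$. For the second, a set of classes that no move enters loses at most its initial mass. Apply this to $\{(S,k)\}$ for exits, to $\{|y|\ge j\}$ for transmissions and closings with $|m^-|=j$, and to $\{S,I\}\times(K,\infty)$ for recoveries.

We say that such families converge if their initial states converge in $\M$ and each $J_m$ converges uniformly. By \eqref{tail}, the paths $\mu^J$ and the sums in \eqref{balance} then converge uniformly. Taking $g=-\log2$ in \eqref{h}, we also see that finite action implies
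\begin{equation}\label{integrable}
\sum_m\int_0^T\Big(w_mu_m+\kappa_m+u_m\Big|\log\frac{u_m}{\kappa_m}\Big|\Big)dt<\infty .
\end{equation}

For any flow, let $d\Lambda_m$ be the measure $\kappa_m\,dt$, with $\iota\,dt$ and $\lambda\,dt$ replaced by $d\mathsf T$ and $d\mathsf C$. Let $N_m$ be $N^S$ for infections, $N^O$ for closings, and $1$ for clock moves. Choose an integer $l\ge1$ and polynomials $g_m$ with rational coefficients, only finitely many of them nonzero. They define a \emph{test functional}
\[
\Phi(J)=\sum_m\Big(\int G_m\,dJ_m-\int(e^{G_m}-1)\,d\Lambda_m\Big),\qquad
G_m(t)=g_m(t)\min\big\{1,(lN_m(\mu^J_{t-})-1)^+\big\}.
\]
There are countably many test functionals.

\begin{lemma}\label{dual}
Each $\Phi$ is continuous on flows, and $\A=\sup\Phi$. A sequence of flows with convergent initial states and action at most $a$ has a subsequence converging to a flow with action at most $a$.
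\end{lemma}

\begin{proof}
The cutoff in $G_m$ removes the singularities of $\kappa_m$ for infections and closings. For vaccinations, $\mu(S,k)B_{k,i}(p^S)$ is continuous on $\M$, since $\mu(S,k)\le N^S$ if $k\ge1$. So $\Phi$ is continuous, and $\Phi\le\A$ by \eqref{h}.

For finite measures $\sigma,\Lambda$ on $[0,T]$, the variational formula for relative entropy reads
\[
\sup_{g\text{ continuous}}\Big\{\int g\,d\sigma-\int(e^g-1)\,d\Lambda\Big\}=H(\sigma|\Lambda):=\int h\Big(\frac{d\sigma}{d\Lambda}\,\Big|\,1\Big)d\Lambda,
\]
with $H=\infty$ unless $\sigma\ll\Lambda$. Suppose that $\sup\Phi(J)=a<\infty$. Letting $l\to\infty$ and optimizing over the $g_m$, we get
\[\sum_mH\big(\one_{\{N_m>0\}}dJ_m\,\big|\,d\Lambda_m\big)\le a .\]
We claim that the indicators can be removed. The set $\{N^S=0\}$ is a terminal interval, on which no exit with $k\ge1$ occurs. This settles the infections, and so $dJ_m\ll d\Lambda_m$ for all exits. On $\{N^O=0\}$ we have $N^S=0$ or $p^S=1$. There $d\Lambda_m$ vanishes for every exit with $\beta_m>0$, and by \eqref{balance} so does $d\mathsf C$. The claim follows.

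Thus $dJ_m\ll d\Lambda_m$ for all $m$. Absolute continuity passes in turn from the clock moves to $\mathsf T$, to the infections, to $\mathsf C$ and to the closings. Hence $\A(J)\le a$.

For a clock move, $\kappa_m\le\bar\kappa_m$, where $\bar\kappa_m$ is $\gamma$, $rj$ or $\pi_t(k)$. By \eqref{h}, action at most $a$ gives
\begin{equation}\label{modulus}
J_m(t)-J_m(s)\le\frac1g\Big(a+e^g\int_s^t\bar\kappa_m\Big)\qquad\text{for all }g>0 .
\end{equation}
So the clock moves are equicontinuous. By \eqref{balance} and \eqref{tail}, so are the infections, and then the closings. We conclude by the Arzel\`a--Ascoli theorem and the lower semicontinuity of $\sup\Phi$.
\end{proof}

Mixtures of flows cost almost no more than they would if $\A$ were convex.

\begin{lemma}\label{mix}
Let $J,J^*$ be flows of finite action from $\nu,\nu^*$, and let $0<\delta<1$. Then $J^\delta=(1-\delta)J+\delta J^*$ is a flow from $(1-\delta)\nu+\delta\nu^*$, and
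\[\A(J^\delta)\le(1-\delta)\A(J)+\delta\A(J^*)+\omega(\delta).\]
Here $\omega(\delta)\to0$ as $\delta\to0$, and $\omega$ depends only on a bound for $\|\nu\|$ and $\|\nu^*\|$.
\end{lemma}

\begin{proof}
The conditions defining a flow are convex. Put
\[
q_{\Inf(k,i)}=\iota k\mu(S,k)\tbinom{k-1}i(N^{SS})^i,\quad
q_{\Vac(k,i)}=\pi_t(k)\mu(S,k)\tbinom ki(N^{SS})^i,\quad
q_{\Cl(X,j)}=\lambda j\mu(X,j),
\]
and $q_m=\kappa_m$ for the other moves. Then $\kappa_m=q_m(N^O)^{\beta_m}/(N^S)^{|m^-|}$ for exits, and $\kappa_m=q_m/N^O$ for closings. In $\sum_mu_m\log(u_m/\kappa_m)$ the terms containing $\log N^O$ cancel by \eqref{balance}. The terms containing $\log N^S$ add up to $-\dot N^S\log N^S$. Hence
\begin{equation}\label{telescope}
\A(J)=\int_0^T\Big(\sum_mu_m\log\frac{u_m}{q_m}+\ell_t\Big)dt+\int_{N^S_T}^{N^S_0}\log s\,ds,
\end{equation}
where
\[\ell_t=\sum_m(\kappa_m-u_m)=\iota+\lambda+\sum_k\pi_t(k)\mu_t(S,k)+\gamma I_t+rN^{IS}_t-\sum_mu_m\]
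is affine in $(\nu,J)$. This computation only requires that $\ell$ is integrable and that $\lambda=0$ a.e.\ on $\{N^O=0\}$. Both properties hold for $J$ and $J^*$, and pass to $J^\delta$.

Each $q_m$ is a nonnegative coefficient times a product of at most $2w_m$ nonnegative affine functions of $(\nu,J)$. So $q^\delta_m\ge(1-\delta)^{2w_m}q_m+\delta^{2w_m}q^*_m$, and the log-sum inequality gives
\[
u^\delta_m\log\frac{u^\delta_m}{q^\delta_m}\le
(1-\delta)u_m\Big(\log\frac{u_m}{q_m}+2w_m\log\frac1{1-\delta}\Big)
+\delta u^*_m\Big(\log\frac{u^*_m}{q^*_m}+2w_m\log\frac1\delta\Big).
\]
Sum and integrate, using \eqref{tail} with $K=-1$. The last term of \eqref{telescope} is bounded and uniformly continuous in $(N^S_0,N^S_T)$ on bounded sets, which finishes the proof.
\end{proof}

We will mix with the following \emph{passive flow} $J^*$ from a state $\nu$ with $N^{SS}(\nu)>0$. Choose $K_0$ with $4\varepsilon_{K_0}(\nu)\le N^{SS}(\nu)$. Set $u_{\Vac(k,k)}=\pi_t(k)\mu_t(S,k)$ for $k>K_0$, and let all other $u_m$ vanish. Then $N^{SS}_t\ge N^{SS}(\nu)/2$, and the infected classes do not change. The vaccinations of degree $k>K_0$ cost $ku_{\Vac(k,k)}\log(1/p^S)$ per unit time. Therefore
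\begin{equation}\label{passive}
\A(J^*)\le\varepsilon_{K_0}(\nu)\log\frac{2\|\nu\|}{N^{SS}(\nu)}+\sum_{k\le K_0}\int_0^T\pi_t(k)\,dt+(r+\gamma)\|\nu\|T<\infty .
\end{equation}

A flow of finite action is \emph{regular} if there are $L$ and $c>0$ such that
\begin{itemize}
\item[(R1)] $N^{SS}_t\ge c$ for all $t$, and $\mu_t(m^-)\ge c$ whenever $|m^-|\le L$ and $u_m(t)>0$;
\item[(R2)] $u_{\Vac(k,k)}=\pi_t(k)\mu_t(S,k)$ for $k>L$, and all other $u_m$ with $|m^-|>L$ vanish.
\end{itemize}

\begin{lemma}\label{approx}
Assume (H) and (A). Every flow $J$ from $\mu_0$ of finite action is a limit of regular flows $J^K$ from $\mu_0$ with $\limsup_K\A(J^K)\le\A(J)$.
\end{lemma}

\begin{proof}
By (A), $\mu_0$ charges a class $y_*=(I,j_*)$ with $j_*\ge1$. Mixing $J$ with the passive flow and using Lemma \ref{mix}, we may assume that $\mu=\mu^J$ satisfies
\begin{equation}\label{positive}
N^{SS}_t\ge c,\qquad\mu_t(y_*)\ge c,\qquad\mu_t(S,k)\ge c\,\theta_T(k)\mu_0(S,k)
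\end{equation}
for all $t$ and $k$. Take $K\ge j_*$, and then $L\ge K$ with $\varepsilon_L\le K^{-2}$.

\emph{Step 1: Truncation.} Define $\tilde u$ from $u$ as follows. Delete the exits with $k>L$, and let $\tilde\iota$ and $\tilde\lambda$ be the sums $\sum_{\text{infections}}u_m$ and $\sum_{\text{exits}}\beta_mu_m$ over the remaining ones. Multiply the transmissions by $\tilde\iota/\iota$ and the closings by $\tilde\lambda/\lambda$. Then $\tilde u\le u$ and $\sum_m\int(u_m-\tilde u_m)\le\varepsilon_L$.

\emph{Step 2: Opening times.} We block the moves out of each class until it has built up a reserve. Put
\[\hat u_m(t)=\tilde u_m(t)\one_{\{t>\tau(m^-)\}},\qquad\Delta_m=\int_0^T(u_m-\hat u_m)\,dt .\]
Here $\tau(y)=0$ for susceptible classes, and $\tau(y)=T$ for the other classes with $|y|>K$. The remaining classes are treated in order of decreasing $|y|$, with $(I,j)$ before $(R,j)$. When $y$ is reached, $\Delta_m$ is known for all moves into $y$. Let $\tau(y)$ be the first $t$ such that
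\[\sum_{m^-=y}\int_0^t\tilde u_m=\sum_{m^+=y}\Delta_m+K^{-3},\]
or $T$ if there is none. Nothing leaves a non-susceptible class $y$ before $\tau(y)$. After that time, the path $\hat\mu$ given by \eqref{path} satisfies
\begin{equation}\label{reserve}
\hat\mu_t(y)\ge\mu_t(y)-\sum_{m^+=y}\Delta_m+\sum_{m^-=y}\int_0^{\tau(y)}\tilde u_m=\mu_t(y)+K^{-3}.
\end{equation}
In particular $\hat\mu\ge0$.

We now bound the deleted mass. For a non-susceptible $y$ with $|y|\le K$,
\[\sum_{m^-=y}\Delta_m\le\sum_{m^+=y}\Delta_m+K^{-3}+\sum_{m^-=y}\int(u_m-\tilde u_m).\]
Sum this over $y\in Y$, where $Y=\{I,R,V\}\times[j,K]$ with $1\le j\le K$, or $Y=\{I\}\times[0,K]$. The moves inside $Y$ cancel. A move that enters $Y$ and has $\Delta_m>0$ leaves $\{|y|>K\}$, so these moves contribute at most $\mu_0(|y|>K)\le\varepsilon_K/K$. Hence the moves leaving $Y$ satisfy $\sum\Delta_m\le\varepsilon_K/K+7K^{-2}$. Every transmission, closing or recovery with $|m^-|\le K$ leaves one of these $K+1$ sets. Together with \eqref{tail}, this gives
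\[\sum_mw_m\Delta_m\le(K+1)(\varepsilon_K/K+7K^{-2})+2\varepsilon_K\longrightarrow0 .\]

\emph{Step 3: Restoring the balance.} Add $\tilde\iota-\sum_{\text{transmissions}}\hat u_m\ge0$ to the density of $\Tr(j_*)$, and $\tilde\lambda-\sum_{\text{closings}}\hat u_m\ge0$ to that of $\Cl(I,j_*)$. For $k>L$, give $\Vac(k,k)$ the density $\pi_t(k)\theta_t(k)\mu_0(S,k)$. Call the result $u^K$. It satisfies \eqref{balance} and (R2), and $\sum_mw_m\int|u^K_m-u_m|\to0$.

The only non-susceptible class that loses mass in this step is $y_*$. By \eqref{positive}, the new path $\mu^K$ satisfies $\mu^K_t(y_*)\ge c/2$ for large $K$. So $\mu^K\ge0$, and by \eqref{tail} $\mu^K\to\mu$ uniformly in norm. Also $\mu^K(S,k)=\mu(S,k)$ for $k\le L$. By \eqref{positive} and \eqref{reserve}, $u^K$ defines a flow $J^K$ satisfying (R1).

\emph{Step 4: The action.} The formula for $\ell_t$ in the proof of Lemma \ref{mix} shows that $\int\sum_m(\kappa^K_m-u^K_m)\to\int\sum_m(\kappa_m-u_m)$. It remains to bound the terms $\varphi^K_m=u^K_m\log(u^K_m/\kappa^K_m)$. Along $\mu$ and $\mu^K$, the quantities $N^S$, $N^{SS}$ and $N^O$ lie in a fixed compact subset of $(0,\infty)$. So the vaccinations with $k>L$ contribute at most $C\varepsilon_L$, and we discard them. For infections we replace the factor $\tilde\iota$ in $\kappa^K_m$ by $\iota$. This changes the total by $\int\tilde\iota\log(\iota/\tilde\iota)\le\int(\iota-\tilde\iota)\to0$.

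Consider a remaining move other than $\Tr(j_*)$ and $\Cl(I,j_*)$. We have $u^K_m\le u_m$. When $u^K_m>0$ we also have $\mu^K(m^-)\ge\mu(m^-)/C$, and $u^K_m/\tilde\lambda=u_m/\lambda$ for closings. Hence $u^K_m/\kappa^K_m\le C^{w_m}u_m/\kappa_m$, with $C\ge1$ independent of $K$, and
\[\varphi^K_m\le u_m\big(|\log(u_m/\kappa_m)|+w_m\log C\big).\]
For the two special moves, $\mu^K(y_*)\ge c/2$ gives
\[
\varphi^K_{\Tr(j_*)}\le u^K_{\Tr(j_*)}\log^+(C\iota)\le\iota\log^+(C\iota),\qquad
\varphi^K_{\Cl(I,j_*)}\le u^K_{\Cl(I,j_*)}\log C\le\lambda\log C .
\]
These bounds are summable in $m$ and integrable in $t$, by \eqref{integrable} and because $h(\iota\,|\,rN^{IS})\le\sum_jh(u_{\Tr(j)}\,|\,\kappa_{\Tr(j)})$. Along a subsequence, $u^K_m\to u_m$ and $\kappa^K_m\to\kappa_m$ a.e. Thus $\limsup_K\varphi^K_m\le u_m\log(u_m/\kappa_m)$ a.e., where on $\{u_m=0\}$ we use the bounds above. Fatou's lemma finishes the proof.
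\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{dual}, the infimum defining $\I$ is attained when finite, and the level sets of $\I$ are continuous images of compact sets. Let $nJ^n_m(t)$ be the number of moves $m$ up to time $t$. Then \eqref{path} and \eqref{tail} hold for $J^n$ and $\mun$. So does \eqref{balance}, except that $\sum\beta_mJ^n_m-\mathsf C^n$ equals $2/n$ times the number of revealed loops.

\medskip
\emph{Step 1: The upper bound.}
Let $F$ be closed, and suppose that $\frac1n\log\PP(\mun\in F)\to-a>-\infty$ along a subsequence. Let $\PP'_n$ be the law conditioned on $\{\mun\in F\}$, so that $\PP'_n\le e^{(a+o(1))n}\PP$. We must find a flow $J$ with $\mu^J\in F$ and $\A(J)\le a$.

For a clock move $m$ and $g>0$,
\[\EE\exp\big(gn(J^n_m(t)-J^n_m(s))\big)\le\exp\Big(ne^g\int_s^t\bar\kappa_m\Big).\]
So for fixed $s,t,g$, the bound \eqref{modulus} holds for $J^n_m$, with $a+1$ in place of $a$, with $\PP'_n$-probability tending to one. Using a fine grid and monotonicity, we see that $J^n_m$ is tight under $\PP'_n$, with continuous limits. As in Lemma \ref{dual}, this extends to all moves.

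Any $l$ given disjoint pairs of susceptible half-edges are all edges with probability $n_{SS}(n_{SS}-2)\cdots(n_{SS}-2l+2)/(n_S)_{2l}\le1/l!$. Hence the nodes of degree at most $K$ carry $l$ or more loops with probability at most $2^{K^2n}/l!$. This is superexponentially small when $l$ is proportional to $n$. The other nodes carry at most $n\varepsilon_K(\mun_0)$ loops. So the number of loops is $o(n)$ in $\PP'_n$-probability. Along a further subsequence, $J^n$ thus converges in law under $\PP'_n$ to a random flow $J$ from $\mu_0$, and $\mu^J\in F$ almost surely.

Fix a test functional $\Phi$. Define $\Phi^n$ like $\Phi(J^n)$, but with the exact compensators in place of $\Lambda_m$. For a clock move, this is its integrated rate divided by $n$. For an infection or a closing $m$, it is $1/n$ times the sum, over the draws, of the conditional probability of drawing $m$. By Section \ref{reveal} and the cutoffs, $|\Phi^n-\Phi(J^n)|$ is bounded by a deterministic $o(1)$.

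In $e^{n\Phi^n}$ the clock moves contribute the usual exponential martingale. A draw with outcome $m$ contributes a factor $e^{G_m-s}$, where $s$ is the conditional mean of $e^{G_m}-1$. This factor has conditional mean $(1+s)e^{-s}\le1$. Therefore $\EE e^{n\Phi^n}\le1$, and $\PP'_n(\Phi^n>a+\eta)\to0$ for every $\eta>0$. Since $\Phi(J^n)$ converges in law to $\Phi(J)$, we get $\Phi(J)\le a$ almost surely. There are countably many test functionals, so $\A(J)\le a$ almost surely by Lemma \ref{dual}.

\medskip
\emph{Step 2: The lower bound under (A).}
Call a jump \emph{clean} if it reveals no loop and no multiple edge. Let $\G_n(\mu,\zeta)$ be the event that all jumps up to time $T$ are clean and $\sup_t\|\mun_t-\mu_t\|<\zeta$. We show that for every flow $J$ from $\mu_0$ and every $\zeta>0$,
\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac1n\log\PP\big(\G_n(\mu^J,\zeta)\big)\ge-\A(J).
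\end{equation}
This implies (ii). By Lemma \ref{approx} we may take $J$ regular, and we may decrease $\zeta$.

The \emph{word} of a jump is the ordered list of its moves. The rate of a clean jump with a given word depends only on $t$ and $\mun_{t-}$. We define another law $\QQ$ on timed sequences of clean words. Each susceptible node of degree $k>L$ makes the move $\Vac(k,k)$ at rate $\pi_t(k)$, independently. The words whose moves all have $|m^-|\le L$ occur as independent Poisson processes, with the following intensities:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l}
\text{word}&\text{intensity}\\\hline
\Rec(j)&n\,u_{\Rec(j)}\\
\Vac(k,i),m_1,\dots,m_\beta&n\,u_{\Vac(k,i)}\prod_l(u_{m_l}/\lambda)\\
\Tr(j),\Inf(k,i),m_1,\dots,m_\beta&n\,u_{\Tr(j)}(u_{\Inf(k,i)}/\iota)\prod_l(u_{m_l}/\lambda)
\end{array}
\]
Here the $m_l$ are closings, and $\beta$ is the number of closings caused by the exit. Under $\QQ$ we define $\mun$ by \eqref{path}. By \eqref{balance}, a move with $|m^-|\le L$ occurs at mean rate $nu_m$. The law of large numbers, with (H) for the large degrees, gives $\QQ(\G_n)\to1$.

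Fix $\eta>0$. If $\zeta$ is small and $n$ is large, then on $\G_n$ the true rate of each word that occurs is at least
\[\prod_{m\text{ in the word}}e^{-\eta w_m}\frac{\kappa_m(t)}{u_m(t)}\]
times its $\QQ$-rate. For the finitely many Poisson words this follows from Section \ref{reveal} and (R1). Indeed, each class used has mass at least $c$ along $\mu^J$, $N^{SS}\ge c$, and $N^O\ge c$ if the word contains a closing. Asking the nodes involved to be distinct changes the rate by a factor $1+O(1/n)$. For $\Vac(k,k)$ with $k>L$ we read $\kappa_m/u_m$ as $(p^S_t)^k$. By \eqref{hyper} the ratio of the rates is at least $((n_{SS}-2k)/n_S)^k$, which suffices because $k=o(n)$. In particular these sequences of words can occur in the epidemic.

In the difference between the true total rate and the total $\QQ$-rate, the vaccinations of degree $k>L$ cancel. On $\G_n$, the time integral of this difference is $n\int\sum_m(\kappa_m-u_m)\,dt+O(\zeta n)$. The likelihood formula for marked point processes now gives $\PP(\G_n)\ge\EE_\QQ[\one_{\G_n}e^{-nX_n}]$, where
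\[
X_n=\sum_m\int\Big(\log\frac{u_m}{\kappa_m}+\eta w_m\Big)dJ^n_m+\int\sum_m(\kappa_m-u_m)\,dt+C\zeta .
\]
By \eqref{integrable} and the law of large numbers, $X_n\to\A(J)+\eta\sum_mw_mJ_m(T)+C\zeta$ in $\QQ$-probability. Here the nodes of degree $k>L$ contribute independent terms bounded by $Ck/n$, which (H) controls. Letting $\zeta\to0$ and then $\eta\to0$ proves \eqref{lower}.

\medskip
\emph{Step 3: The lower bound under (B).}
We prove \eqref{lower} again. The idea is to force a small outbreak during $[0,\eta]$ and then to use Step 2. Let $\A(J)<\infty$ and $2\eta<\min(t_0,T)$. Define a flow from $\mu_0$ on $[\eta,T]$ by
\[J^\eta(t)=J(2(t-\eta))\quad\text{for }t\le2\eta,\qquad J^\eta(t)=J(t)\quad\text{for }t\ge2\eta .\]
After a change of variable, its action on $[\eta,2\eta]$ is $\sum_m\int_0^{2\eta}h(u_m\,|\,a_m\kappa_m)$, where $c_0/2\le a_m\le1/c_0$ by (B). By \eqref{integrable}, $\A(J^\eta)\to\A(J)$ as $\eta\to0$. The path of $J^\eta$, extended by $\mu_0$ on $[0,\eta]$, converges uniformly to $\mu^J$.

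Let $\delta>0$ be small and $M=\lfloor\delta^2n\rfloor$. Consider the event that exactly $M$ jumps occur in $[0,\eta]$, each a transmission followed by $\Inf(k_0,k_0-1)$. These jumps are clean. After $l$ of them, the infected nodes have at least $1+l(k_0-2)\ge l+1$ open half-edges, so the next one has rate at least $c(l+1)$. By (B), the total jump rate is at most $Cn$. The constants do not depend on $\delta$ or $\eta$, and the event has probability at least
\[c^MM!\,\frac{\eta^M}{M!}\,e^{-Cn\eta}=(c\eta)^Me^{-Cn\eta}.\]

On this event $\|\mun_t-\mu_0\|\le C\delta^2+o(1)$ for $t\le\eta$. Any sequence of possible states at time $\eta$ has a subsequence converging to a state
\[\nu=\mu_0+\delta^2(\sigma-\one_{(S,k_0)}),\]
where $\sigma$ is a probability on $\{I\}\times[0,k_0-1]$ with $\sum_jj\sigma(I,j)=k_0-2$. So (H) and (A) hold for this subsequence. Moreover $\nu=(1-\delta)\mu_0+\delta\nu^*$, with $\nu^*=\mu_0+\delta(\sigma-\one_{(S,k_0)})\in\M$. By \eqref{passive}, the passive flow $J^*$ from $\nu^*$ on $[\eta,T]$ has action bounded uniformly in $\delta$, $\sigma$ and $\eta$.

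We use the Markov property at time $\eta$, choosing for each $n$ the least favorable state. Along convergent subsequences, we apply Step 2 on $[\eta,T]$ to the flow $(1-\delta)J^\eta+\delta J^*$. Its path is within $C\delta$ of that of $J^\eta$. For $\eta$ and $\delta$ small compared with $\zeta$, Lemma \ref{mix} then bounds the left side of \eqref{lower} from below by
\[\delta^2\log(c\eta)-C\eta-\A(J^\eta)-C\delta-\omega(\delta).\]
Let $\delta\to0$ and then $\eta\to0$.

\medskip
\emph{Step 4: The simple graph.}
By Lemma \ref{simple}, conditioning on a simple graph multiplies probabilities by at most $e^{o(n)}$. This gives the upper bound.

For the lower bound, mix $J$ with the passive flow. By Lemma \ref{mix}, we may assume that $N^{SS}(\mu^J_T)>0$. Take $\zeta<N^{SS}(\mu^J_T)/2$. On $\G_n(\mu^J,\zeta)$, the revealed edges form a simple graph. An unrevealed edge has a susceptible end, so it cannot be parallel to a revealed one. The graph is therefore simple as soon as the unrevealed matching is.

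Given the history, this matching is uniform and admissible. By \eqref{tail}, the possible states $\mun_T$ form a relatively compact set, and on $\G_n$ they satisfy $N^{SS}\ge\zeta$. Lemma \ref{simple}, applied along subsequences, shows that the matching is simple with conditional probability $e^{-o(n)}$, uniformly on $\G_n$. Hence
\[\PP(\G_n\mid\text{simple})\ge\PP(\G_n\cap\{\text{simple}\})\ge e^{-o(n)}\PP(\G_n),\]
and \eqref{lower} holds for the simple graph as well. \qed

\end{document}
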